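# The cost of finite stiffness for underdamped stochastic engines in a periodic heat bath

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the low friction limit, a Brownian engine in a bath of periodic temperature $T(t)$ has maximum power proportional to the variance of $\sqrt T$. We determine how much of this power is necessarily lost when the curvature of the potential is at most $m\Omega^2$ in absolute value. For smooth potentials of any shape, at any friction and in any dimension, the least loss is comparable to an explicit high-pass average of the spectrum of $\sqrt T$. The constants depend only on the temperature ratio and the compression ratio of the ideal cycle, and they tend to one as these ratios do. As $\Omega\to\infty$, the best efficiency falls short of one by the square root of this loss, up to constants. For one-dimensional harmonic traps we also find the exact leading loss, both for smooth profiles and for piecewise Lipschitz profiles with jumps.

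---

The Curzon–Ahlborn engine has a microscopic realization as a particle in a harmonic trap that oscillates much faster than it relaxes [1]. Movilla Miangolarra, Fu, Taghvaei, Chen and Georgiou [2] extended this picture to a bath with any periodic temperature. In units where $m=k_B=1$, they found the maximum power
$$\mathcal P^*=\gamma\,\mathrm{Var}(\sqrt T),$$
and an efficiency that reaches one at vanishing power. Their approximation assumes that the friction $\gamma$, and most of the spectrum of $T$, lie well below the trap frequency. We ask whether these conditions only limit the approximation, or limit every engine of given stiffness.

We therefore keep the full dynamics in $\mathbb R^d$,
$$dX_t=v_t\,dt,\qquad dv_t=-\nabla U(t,X_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma T(t)}\,dB_t,\tag{1}$$
and require the eigenvalues of $\nabla^2U$ to lie in $[-\Omega^2,\Omega^2]$. The potential may have many wells and may change arbitrarily fast.

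That no potential exceeds $\mathcal P^*$ per coordinate follows readily from an entropy inequality of Dechant and Sasa [3, Eq. (27)]. That inequality does not involve the stiffness. Optimal cycles at finite stiffness have been studied for harmonic traps in linear response [4,5], through an approximate equation of motion [6], and numerically [7]. The approach of particular harmonic cycles to Carnot efficiency is examined in [8]. For overdamped engines, Fu et al. [9] bound the power by postulating a bound on the Fisher information of the state. We know of no earlier bound with the correct dependence on stiffness for (1) with general potentials.

Let $t_f$ be the period, and let $s_k$ be the Fourier coefficient of $s=\sqrt T$ at frequency $\omega_k=2\pi k/t_f$. We show that the least loss of power is comparable to $\gamma L(\Omega)$, where
$$L(\Omega)=\sum_{k\ne0}|s_k|^2\,\frac{\gamma^2+\omega_k^2/4}{\Omega^2+\gamma^2+\omega_k^2/4}.\tag{2}$$
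The constants depend on the temperature ratio and the compression ratio, as stated in (19). The weights in (2) are those of linear response for a harmonic trap. What is new is that they govern all admissible potentials, at finite temperature differences. The main step derives a bound on Fisher information from the bound on curvature.

## I. Energetics at finite stiffness

The temperature is measurable, periodic and nonconstant, with essential bounds $0<T_c<T_h<\infty$. A bar denotes the average over a period. We choose the unit of temperature so that $\bar s=1$. Power and entropy are counted per coordinate.

An *engine* is a $t_f$-periodic potential obeying the curvature bound, together with a $t_f$-periodic law $\rho_t(x,v)$ for (1) with finite fourth moments. We take $U$ measurable in $t$ and smooth in $x$, with $\nabla U(t,0)$ and each spatial derivative of order at least two bounded. Only the bound $\Omega^2$ enters our estimates.

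The density $\rho_t$ is then smooth and positive, and each ratio $\partial^\alpha\rho/\rho$ has moments of all orders [10]. Indeed, the noise is additive, the derivatives of the flow are bounded, and the Malliavin matrix is bounded below by a constant. This justifies the integrations by parts below.

Write $h=-\log\rho$, $h_x=\nabla_xh$ and $h_v=\nabla_vh$. For vector fields put $\langle F,F'\rangle=\mathbb E[F\cdot F']/d$, with norm $\|\cdot\|$. Let $\Sigma_v=\|v\|^2$ and $I=\|h_v\|^2$. The first law and the Fokker–Planck equation give the power and the rate of change of the entropy $S$:
$$\mathcal P=\gamma\,\overline{(T-\Sigma_v)},\qquad \dot S=\gamma(TI-1),\qquad\text{hence}\quad\overline{TI}=1.\tag{3}$$
As in [2,11], the efficiency is $\eta=\mathcal P/\mathcal U$, where $\mathcal U=\overline{T\dot S}$ is the rate of uptake of thermal energy. We write $\mathcal P_\Omega$ for the supremum of $\mathcal P$ over engines, and $\eta_\Omega$ for the supremum of $\eta$ over engines with $\mathcal P>0$.

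A *target* is a positive periodic function $\theta$ with $\log\theta$ bounded and $\overline{T/\theta}=1$. Since $\langle v,h_v\rangle=1$,
$$D_\theta:=\|v-\theta h_v\|^2=\Sigma_v-2\theta+\theta^2I.\tag{4}$$
Both $s$ and $T$ are targets, and (3) yields
$$\mathcal P^*-\mathcal P=\gamma\overline{D_s},\qquad \mathcal U-\mathcal P=\gamma\overline{D_T}.\tag{5}$$
So both losses measure how far the velocity is from a Maxwellian at a prescribed temperature.

Fix a target, write $D=D_\theta$, and set
$$a=\frac T\theta-1,\qquad \ell(t)=\gamma\int_0^ta\,dt'-\frac12\log\theta(t),\qquad R=e^{2(\sup\ell-\inf\ell)}.$$
In the low friction cycle of [2] with $\Sigma_v=\theta$, the variance of position is proportional to $e^{2\ell}$. We call $R$ the compression ratio.

Let $\varepsilon$ bound both $|\log T|$ and $|\log\theta|$, and put $\varepsilon'=\varepsilon+\log R$. Throughout, **$C$ depends only on an upper bound for $\varepsilon$, and $C'$ only on an upper bound for $\varepsilon'$.** Their values may change from line to line. For example, (4) gives
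$$\|v\|+\|h_v\|\le C(1+\sqrt D).\tag{6}$$

We now split the entropy. Let $n$ be the density of position, and put
$$u=\mathbb E[v\,|\,x],\qquad g=-\nabla\log n=\mathbb E[h_x\,|\,x],\qquad j=\|g\|.$$
Write the entropy of $n$ as $\frac12\log(2\pi e\sigma^2)$, and the conditional entropy of velocity given position as $\frac12\log(2\pi e\tau)$.

At each $x$, apply the Gaussian maximum entropy bound and Stam's inequality [12], which says that entropy power times Fisher information per coordinate is at least one. Jensen's inequality then gives $1/I\le\tau\le\Sigma_v-\|u\|^2$. With $z=\log(\tau/\theta)$, it follows that
$$D\ge\|u\|^2+\theta(e^z+e^{-z}-2)+\theta^2(I-1/\tau)\ge e^{-\varepsilon}(\|u\|^2+z^2).\tag{7}$$
The continuity equation $\partial_tn+\nabla\cdot(nu)=0$ gives
$$b:=\dot\sigma/\sigma=\langle u,g\rangle,\qquad |b|\le j\|u\|.\tag{8}$$
Since $\dot S=b+\dot\tau/(2\tau)$, the entropy balance in (3) becomes, in the sense of distributions,
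$$\dot\ell=b+\tfrac12\dot z+\gamma(1+a)z-\gamma\chi.\tag{9}$$
Here $\chi=(T/\theta)(e^{-z}-1+z)+T(I-1/\tau)$, and (7) shows that $0\le\chi\le CD$.

For a harmonic trap $U=q(t)|x|^2/2$ the state is Gaussian and $I=1/\tau$. The covariance entries are $\sigma^2$, $\sigma\dot\sigma$ and $\tau+\dot\sigma^2$. Define the moving average $\mathcal A_\lambda f(t)=\lambda\int_0^\infty e^{-\lambda r}f(t-r)\,dr$. The covariance equations and (4) read
$$\sigma^2\tau=\mathcal A_{2\gamma}(\sigma^2T),\qquad q=\frac\tau{\sigma^2}-\dot b-b^2-\gamma b,\qquad D=\dot\sigma^2+\frac{(\tau-\theta)^2}\tau.\tag{10}$$
Any positive periodic $\sigma$ with Lipschitz derivative thus defines a protocol and its periodic state, as in inverse engineering [13].

## II. Analysis of maximum power

Put $\mu=\sqrt{\Omega^2+\gamma^2}$.

### How sharply the particle can be localized

By (8), changing the entropy of position is cheap when $j$ is large. Inertia allows a trap to focus particles well below its equilibrium width. We show that such focusing must be paid for through $D$. The argument combines position and velocity derivatives, as in hypocoercivity [14]. It also uses a time-averaged potential, so that no derivative of $U$ in time is needed.

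Consider the operator
$$\mathcal K=\partial_t+v\cdot\nabla_x-(\nabla U+\gamma v-2\gamma Th_v)\cdot\nabla_v-\gamma T\Delta_v.$$
It differs from the space-time generator of (1) by $2\gamma T(h_v\cdot\nabla_v-\Delta_v)$, which has zero mean under $\rho$. Hence $\frac d{dt}\mathbb EF=\mathbb E\,\mathcal KF$. For a vector field $Y$ we have $\mathcal K|Y|^2=2Y\cdot\mathcal KY-2\gamma T|\nabla_vY|^2$, so
$$\tfrac12\tfrac d{dt}\|Y\|^2\le\langle Y,\mathcal KY\rangle.\tag{11}$$
In terms of $h$, the Fokker–Planck equation is
$$\partial_th+v\cdot h_x-\nabla U\cdot h_v=\gamma\big(v\cdot h_v-d+T\Delta_vh-T|h_v|^2\big).$$
Differentiating it gives
$$\mathcal Kh_x=\nabla^2U\,h_v,\qquad \mathcal Kh_v=-h_x+\gamma h_v.$$

Take $\lambda=\mu/\sqrt\varepsilon$ and $V=\mathcal A_\lambda U$, normalizing $U(t,0)=0$. Then $\partial_tV=\lambda(U-V)$, and $V$ obeys the same curvature bound as $U$. Set
$$w=h_v-v,\qquad Y=h_x-\nabla V+\lambda w.$$
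The force $\nabla U$ cancels in $\mathcal KY$, and we obtain $\mathcal KY=-\lambda Y+N$, where
$$N=\lambda^2w+\nabla^2U\,h_v-\nabla^2V\,v+\lambda\gamma\big(2(1-T)h_v-w\big).$$
Since $w=(1-\theta)h_v-(v-\theta h_v)$, estimate (6) gives $\|w\|\le C(\varepsilon+\sqrt D)$. Therefore
$$\frac{\|N\|}\lambda\le C(\lambda+\gamma)(\varepsilon+\sqrt D)+\frac{C\Omega^2}\lambda(1+\sqrt D)\le C\mu\big(\sqrt\varepsilon+\sqrt{D/\varepsilon}\big).$$
By (11) and periodicity, $\|Y\|\le\mathcal A_\lambda(\|N\|/\lambda)$.

Next we pair $Y$ with $g$. Using $\mathbb E[h_v|x]=0$ and integrating by parts,
$$\langle g,Y\rangle=j^2-\tfrac1d\mathbb E\Delta V-\lambda\langle g,u\rangle.$$
Thus $j^2\le\Omega^2+j(\|Y\|+\lambda\|u\|)$, which implies $j\le\Omega+\|Y\|+\lambda\sqrt D$. We conclude that every engine satisfies
$$j\le\Omega+C\mu\sqrt\varepsilon+\frac{C\mu}{\sqrt\varepsilon}\big(\sqrt D+\mathcal A_\lambda\sqrt D\big).\tag{12}$$

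### A lower bound for every potential

For a periodic distribution $f$ define the Hilbert norm
$$[f]^2=\sum_k\frac{|f_k|^2}{\mu^2+\omega_k^2/4},\qquad\text{and put}\quad\Lambda_\theta=[\dot\ell]^2.$$
Let $G(t)=\mu e^{-2\mu|t|}$, and set
$$\psi=\mu^{-2}G*\dot\ell,\qquad \zeta=\gamma\psi-\tfrac12\dot\psi.$$
Then $\mu^2\psi-\frac14\ddot\psi=\dot\ell$. Consequently,
$$\dot\ell=\Omega^2\psi+\tfrac12\dot\zeta+\gamma\zeta,\qquad 
\Lambda_\theta=-\overline{\ell\dot\psi}=\Omega^2\overline{\psi^2}+\overline{\zeta^2}\ge\mu^2\overline{\psi^2}.\tag{13}$$
The measures $G$, $\dot G$ and $\ddot G$ have total variations $1$, $2\mu$ and $8\mu^2$. Since $|a|$ and $|\log\theta|$ are at most $C\varepsilon$,
$$\mu|\psi|+|\dot\psi|\le C\varepsilon.\tag{14}$$

Testing (9) against $\psi$ gives
$$\Lambda_\theta=\overline{b\psi}+\overline{z\zeta}+\gamma\,\overline{az\psi}-\gamma\,\overline{\chi\psi}.$$
We insert (8) and (12). For the last term of (12), and for the term with $\chi$, we use the pointwise bound (14). Since $\mathcal A_\lambda$ contracts $L^2$, this yields
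$$\Lambda_\theta\le\overline{\Omega|\psi|\,\|u\|+|z\zeta|}+C\sqrt\varepsilon\;\overline{\mu|\psi|\sqrt D}+C\sqrt\varepsilon\,\overline D.$$
By Cauchy–Schwarz, (7) and (13), the first two terms together are at most
$$(1+C\sqrt\varepsilon)\sqrt{\Lambda_\theta\overline D}\le\tfrac12\Lambda_\theta+\tfrac12(1+C\sqrt\varepsilon)^2\,\overline D.$$
Hence, for every engine and every target,
$$\Lambda_\theta\le(1+C\sqrt\varepsilon)\,\overline{D_\theta}.\tag{15}$$

### A matching protocol

Take a harmonic trap in which the width follows a filtered version of the low friction cycle:
$$\log\sigma=(\Omega/\mu)^2\,G*\ell+\text{const},\qquad\min\sigma=1/\Omega.\tag{16}$$
Then $b=\Omega^2\psi$ and $\sigma^2\le R/\Omega^2$. The first equation of (10) gives $|\log\tau|\le\varepsilon'$, so $|z|\le2\varepsilon'$. The second, together with (14), gives $|q|\le(1+C'\varepsilon')\Omega^2$.

For a Gaussian state, (9) is
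$$\dot\ell=b+\tfrac12\dot z+\gamma pz,\qquad p=\frac T\theta\,\frac{1-e^{-z}}z,$$
and here $|\log p|\le4\varepsilon'$. Subtracting (13) shows that $y=z-\zeta$ is Lipschitz and obeys
$$\tfrac12\dot y+\gamma py=\gamma(1-p)\zeta.$$
Multiplying by $y$ and averaging gives $\overline{py^2}=\overline{(1-p)\zeta y}$. Hence $\overline{y^2}\le C'\varepsilon'^2\,\overline{\zeta^2}$. The last equation of (10) now yields
$$\overline{D_\theta}\le R\,\Omega^2\overline{\psi^2}+(1+C'\varepsilon')\overline{\zeta^2}\le(1+C'\varepsilon')\Lambda_\theta.\tag{17}$$

To meet the curvature bound exactly, repeat the construction with $\Omega^2/(1+C'\varepsilon')$ in place of $\Omega^2$. This multiplies $\Lambda_\theta$ by at most $1+C'\varepsilon'$. So an admissible harmonic engine satisfies the final bound in (17), with a larger $C'$.

### The spectral law

Now take $\theta=s$ and $\varepsilon=\log(T_h/T_c)$, so that $\dot\ell=\gamma(s-1)-\frac12\frac d{dt}\log s$. Parseval's identity gives
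$$[\tfrac12\dot f]^2=\frac12\int G(r)\,\overline{|f(\cdot+r)-f|^2}\,dr.\tag{18}$$
Composing $f$ with a Lipschitz function therefore multiplies $[\dot f]$ by at most the Lipschitz constant.

Put $p_0=T_c^{-1/2}\in[1,e^{\varepsilon/2}]$ and $M=[\gamma(s-1)-\frac12p_0\dot s]$. The two terms are orthogonal, so
$$M^2=[\gamma(s-1)]^2+p_0^2[\tfrac12\dot s]^2,\qquad L\le M^2\le e^\varepsilon L.$$
On $[\sqrt{T_c},\sqrt{T_h}]$, the function $\log s-p_0s$ has Lipschitz constant $p_0(1-e^{-\varepsilon/2})$. Hence $|\sqrt{\Lambda_s}-M|\le(1-e^{-\varepsilon/2})M$, and so $e^{-\varepsilon}L\le\Lambda_s\le e^{2\varepsilon}L$.

Combining this with (5), (15) and (17) proves the main result. *For every profile as in Section I, every dimension, and all $\gamma,\Omega,t_f>0$,*
$$\boxed{\;\frac{\gamma L(\Omega)}{1+C\sqrt\varepsilon}\;\le\;\mathcal P^*-\mathcal P_\Omega\;\le\;(1+C'\varepsilon')\,\gamma L(\Omega).\;}\tag{19}$$
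*Here $\varepsilon=\log(T_h/T_c)$ and $\varepsilon'=\varepsilon+\log R$, with $R$ the compression ratio for $\theta=s$. A harmonic trap achieves the upper bound.*

When $T_h/T_c\to1$ with $\gamma t_f$ bounded, both factors tend to one. The convergence is uniform in $\Omega$, $d$ and the shape of the profile.

To read off rates, fix the profile and $\gamma$ and let $\Omega\to\infty$. Comparing Fourier weights gives
$$L=\frac{\gamma^2}{\mu^2}\mathrm{Var}(s)+\frac{\Omega^2}{\mu^2}[\tfrac12\dot s]^2,\qquad \overline{|s(\cdot+r)-s|^2}\le8L(1/|r|).$$
With (18) and (19), these relations have three consequences.

1. The loss tends to zero, but never faster than order $\Omega^{-2}$.
2. For $0<\alpha\le2$, the loss is $O(\Omega^{-\alpha})$ if and only if $\overline{|T(\cdot+r)-T|^2}=O(|r|^\alpha)$ as $r\to0$.
3. For a piecewise Lipschitz profile with at least one jump, the loss is of exact order $\Omega^{-1}$.

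### Slow cycles

The upper bound in (19) cannot be made independent of $R$. To see this, let $T$ be Lipschitz, keep $\theta=s$, and consider an engine with $\mathcal P\ge0$. Then (5) gives $\overline D\le\mathrm{Var}(s)\le C\varepsilon^2$, and (12) gives $\bar j\le C\mu$.

We use the dimensional HWI inequality [15]. In our notation it states that
$$\sigma(t')/\sigma(t)\le1+j(t)\,W_2(n_t,n_{t'})/\sqrt d,$$
where $W_2$ is the Wasserstein distance. The continuity equation gives $W_2/\sqrt d\le\int_0^{t_f}\|u\|\,dt\le Ct_f$. By Jensen's inequality,
$$\overline{\log(\sigma_{\max}/\sigma)}\le\log(1+C\mu t_f).$$
Since $\overline{\dot T\log s}=0$, integration by parts gives
$$\mathcal P\le\mathcal U=\overline{\dot T\big(\log(\sigma_{\max}/\sigma)-z/2\big)}.$$
Bounding $z$ by (7), we find that *for Lipschitz profiles*
$$\mathcal P_\Omega\le\sup|\dot T|\,\big(\log(1+\mu t_f)+C\big).\tag{20}$$

Now stretch a fixed profile in time. At fixed $\Omega$ and $\gamma$, the loss tends to all of $\mathcal P^*$, whereas $\gamma L$ tends to $(\gamma/\mu)^2\mathcal P^*$. Moreover, (20) shows that retaining a fixed fraction of $\mathcal P^*$ requires $\Omega/\gamma$ to grow exponentially in $\gamma t_f$, whatever the shape of the potential.

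## III. Analysis of maximum efficiency

In this section and the next, the profile and $\gamma$ are fixed. The letter $c$ denotes positive constants independent of $\Omega$ and $d$.

By (3), $\bar I\le1/T_c$. Since $\theta I-1=\langle h_v,\theta h_v-v\rangle$, every engine and target satisfy
$$\overline{|\theta I-1|}\le\sqrt{\overline{D_\theta}/T_c},\qquad \mathcal U=\gamma\,\overline{(T-\bar T)(TI-1)}.\tag{21}$$

First take $\theta=T$. Then $\mathcal U\le c\sqrt{\overline{D_T}}$. If $\mathcal P>0$, equations (5) and (15) give
$$1-\eta=\gamma\overline{D_T}/\mathcal U\ge\sqrt{\Lambda_T}/c.$$
By (18), $\Lambda_T=[\frac12\frac d{dt}\log T]^2\ge[\frac12\dot s]^2/c$. This is at least $L/c$, because $\gamma^2\le c\,\omega_k^2$ for $k\ne0$.

For the converse, take the target $\theta=T/(1+\delta(T-\bar T))$ with $\delta>0$ small. Its parameter $\varepsilon'$ is bounded, and $\log\theta$ is a Lipschitz function of $s$, both uniformly in $\delta$. Thus (18) and $L\ge\gamma^2\mathrm{Var}(s)/\mu^2$ give $\Lambda_\theta\le cL$. By (17), some harmonic engine has $\overline{D_\theta}\le cL$.

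For this engine, write $TI-1=\delta(T-\bar T)+(T/\theta)(\theta I-1)$. Then (21) and the triangle inequality give
$$\mathcal U\ge\gamma\delta\,\mathrm{Var}(T)-c\sqrt L,\qquad 
\overline{D_T}\le2\overline{D_\theta}+2\overline{(T-\theta)^2I}\le c(L+\delta^2).$$
Choose $\delta$ to be a large fixed multiple of $\sqrt L$, which is allowed because $L\to0$. Then $\mathcal P>0$ and $1-\eta\le c\sqrt L$ for large $\Omega$.

Therefore, *for every fixed profile and friction, as $\Omega\to\infty$,*
$$\boxed{\;1-\eta_\Omega\asymp\sqrt{L(\Omega)}\asymp\sqrt{\mathcal P^*-\mathcal P_\Omega},\;}\tag{22}$$
where $\asymp$ means that the ratio stays between positive constants. The gap is of order $\Omega^{-1}$ for smooth profiles and $\Omega^{-1/2}$ for the Carnot profile.

## IV. Example: Harmonic traps and temperature jumps

We now compute exact constants in the setting of [2], where $d=1$ and $U=q(t)x^2/2$. Let $\mathcal P^{\rm h}_\Omega$ be the supremum of the power under $|q|\le\Omega^2$.

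Assume that $T$ is piecewise Lipschitz, with finitely many jumps $t_i$ per period. Take $\theta=s$, and put
$$s_i^\pm=s(t_i^\pm),\qquad H_i=\log\frac{(s_i^++s_i^-)^2}{4s_i^+s_i^-},\qquad A(t)=A(0)\exp\Big(\gamma\int_0^t(s-1)\,dt'\Big).$$
Normalize $A$ by $\operatorname{ess\,sup}(s/A)=1$, and write $A_i=A(t_i)$. The optimal protocol of [2], scaled to peak stiffness $\Omega^2$, is then $q=\Omega^2s^2/A^2$.

### Lower bound

Consider nearly optimal harmonic engines as $\Omega\to\infty$. By (17), $\overline D\to0$. From (10) and $\overline{s^2/\tau}=1$ we get $\overline{|s^2/\tau-s|}\le\sqrt{\overline D}$. Since also $0\le\tau-2s+s^2/\tau\le D$, both $\tau\to s$ and $1/\tau\to1/s$ in $L^1$.

The phase-space area $J=\sigma\sqrt\tau$ obeys $\dot J/J=\gamma(s^2/\tau-1)$. With $\kappa=J(0)/A(0)$, it follows that
$$J/\kappa\to A\ \text{ uniformly},\qquad \sigma/\kappa\to A/\sqrt s\ \text{ in }L^2.\tag{23}$$
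The covariance equations give $\tau\le\Sigma_v=q\sigma^2+\frac12(\partial_t^2+\gamma\partial_t)\sigma^2$. For any smooth positive periodic $\phi$, we therefore have $\overline{\phi\tau}\le(\Omega^2+c_\phi)\overline{\phi\sigma^2}$. Passing to the limit,
$$\liminf(\kappa\Omega)^2\ge\sup_\phi\frac{\overline{\phi s}}{\overline{\phi A^2/s}}=1.\tag{24}$$

At a jump we use the Modica–Mortola argument [16]. Let $\Phi(z)=\min\{e^{-z}-1+z,\,H_i\}$. Between jumps, (9) and (10) give
$$\tfrac12\dot z=\dot\ell-b-\gamma s(1-e^{-z}),\qquad D=\sigma^2b^2+\tau(1-e^{-z})^2\ge2J|b|\,|1-e^{-z}|.$$
Since $z$ is bounded on the set where $\Phi<H_i$, we have $|\frac d{dt}\Phi(z)|\le D/J+c$ almost everywhere.

The function $\tau$ is continuous at $t_i$, and
$$\min_{\tau>0}\sum_\pm\Big(\frac{s_i^\pm}\tau-1+\log\frac\tau{s_i^\pm}\Big)=H_i,\tag{25}$$
with the minimum at $\tau=(s_i^++s_i^-)/2$. Hence $\Phi(z(t_i^-))+\Phi(z(t_i^+))\ge H_i$.

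Because $\overline{z^2}\to0$, there are points on each side of $t_i$, within any fixed distance $\delta$, at which $z\to0$. Thus
$$\int_{t_i-\delta}^{t_i+\delta}\frac DJ\,dt\ge H_i-2c\delta-o(1).$$
We use (23) and (24), sum over the jumps, and let $\delta\to0$. This gives
$$\liminf\ \Omega\int_0^{t_f}D\,dt\ge\sum_iA_iH_i.\tag{26}$$

### The optimal passage through a jump

For $\pm r>0$ define
$$\frac1{\tau_i(r)}=\frac1{s_i^\pm}+\Big(\frac2{s_i^++s_i^-}-\frac1{s_i^\pm}\Big)e^{-2s_i^\pm|r|/A_i},\qquad y_i=\frac{A_i}{\sqrt{\tau_i}}.$$
Then $y_i'=\pm(A_i/y_i-s_i^\pm y_i/A_i)$, and the two expressions agree at $r=0$. So $y_i'/y_i$ is Lipschitz and decays exponentially, as does its derivative. Its integral is the jump of $\ell$ at $t_i$. Changing variables from $r$ to $y_i$ on each half-line and using (25) gives $\int2(y_i')^2\,dr=H_i$.

Fix a ratio $\nu/\Omega<1$. Let $\dot\ell_{\rm ac}$ be the bounded part of $\dot\ell$, and set
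$$b(t)=G*\dot\ell_{\rm ac}+\nu\sum_i(y_i'/y_i)\big(\nu(t-t_i)\big),$$
where the sum runs over all periods. Put $\beta(t)=\nu^{-1}+\sum_ie^{-\nu|t-t_i|/c}$. The function $G*\dot\ell_{\rm ac}-\dot\ell_{\rm ac}$ has a periodic primitive of size $O(1/\nu)$. We can therefore integrate $\dot\sigma/\sigma=b$ so that $\sigma$ is periodic and
$$\nu\sigma=\frac A{\sqrt s}+O(\beta),\qquad \nu\sigma(t_i+r/\nu)\to y_i(r)\ \text{ locally uniformly in }r.$$

Since $A^2=\mathcal A_{2\gamma}(A^2s)$ and $\bar\beta=O(1/\nu)$, equation (10) gives $\nu^2\sigma^2\tau=A^2+O(1/\nu)$. Hence
$$D=O(\beta^2),\qquad q/\nu^2=s^2/A^2+O(\beta).$$
At $t=t_i+r/\nu$, uniformly for bounded $r\neq0$, we also have
$$D\to2(y_i')^2,\qquad \frac q{\nu^2}\to\frac{A_i^2}{y_i^4}-\frac{y_i''}{y_i}=\frac{2\tau_i^2-(s_i^\pm)^2}{A_i^2}.$$

The last expression lies in $[-1,1]$. Indeed, $\tau_i$ lies between $s_i^\pm$ and $(s_i^++s_i^-)/2$, both $s_i^\pm$ are at most $A_i$, and $\frac12(s_i^++s_i^-)^2\le(s_i^+)^2+(s_i^-)^2$. Thus $|q|\le(1+o(1))\nu^2$, and the protocol is admissible for large $\Omega$.

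Dominated convergence gives $\nu\int_0^{t_f}D\,dt\to\sum_iA_iH_i$. Letting $\nu/\Omega\to1$ matches (26). So, *for harmonic traps and piecewise Lipschitz profiles,*
$$\boxed{\;\lim_{\Omega\to\infty}\Omega\,(\mathcal P^*-\mathcal P^{\rm h}_\Omega)=\frac\gamma{t_f}\sum_iA(t_i)\log\frac{(s_i^++s_i^-)^2}{4s_i^+s_i^-}.\;}\tag{27}$$

### Smooth and Carnot profiles

Suppose $T$ is twice continuously differentiable, and take $\sigma=A/(\nu\sqrt s)$. Then (10) gives $\tau=s$, $D=\dot\sigma^2$ and $q=\nu^2s^2/A^2+O(1)$. The matching lower bound follows from $D\ge\dot\sigma^2$, (23), (24) and lower semicontinuity. Letting $\nu/\Omega\to1$ again,
$$\lim_{\Omega\to\infty}\Omega^2(\mathcal P^*-\mathcal P^{\rm h}_\Omega)=\gamma\,\overline{\Big(\frac d{dt}\frac A{\sqrt s}\Big)^2}.\tag{28}$$

The Carnot profile spends half the period at each of $T_h$ and $T_c$. Then $s=1\pm\xi$, where $\xi=(\sqrt{T_h}-\sqrt{T_c})/(\sqrt{T_h}+\sqrt{T_c})$. Equation (27) gives the first correction to the Curzon–Ahlborn power:
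$$\frac{\mathcal P^{\rm h}_\Omega}{\mathcal P^*}=1-\frac{(1+\xi)\big(1+e^{\gamma\xi t_f/2}\big)}{\xi^2\,\Omega t_f}\,\log\frac1{1-\xi^2}+o(\Omega^{-1}).$$

## V. Concluding remarks

The conditions on friction and spectrum assumed in [2] are necessary for approaching the power found there. At a bounded temperature ratio, (19) shows that an admissible engine can come close to $\mathcal P^*$ only if $\gamma\ll\Omega$ and nearly all the variance of $\sqrt T$ lies at frequencies well below $\Omega$. When the compression ratio is also bounded, these conditions suffice, and shaping the potential reduces the loss by at most a constant factor.

The exact constants (27) and (28) are proved only for harmonic traps. Whether anharmonic potentials lower them at a finite temperature ratio remains open.
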